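# The Limits of Reweighting by Residuals in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Based Regression (KBR) is usually made robust by downweighting large residuals. With a bounded kernel this gives a bounded influence function, which suggests that leverage points need no separate treatment. We determine how much this strategy can achieve when a fraction $\epsilon$ of the data is contaminated. Let the covariates be uniform on a cube of unknown position. For every nonincreasing weight function, every function class and every penalty, convex or not, the minimizer of the regularized risk has maximum $L_2$ bias at least $c\,\epsilon^{3/4}$, even for infinitely smooth regression functions. The exponent is sharp: it is attained by logistic weights with a Laplace kernel. Over a Sobolev ball of order $m$ in dimension $d$, the best exponent available to such methods is $\min\{2m/(2m+d),\,3/4\}$, so they reach the minimax exponent exactly when $m\le 3d/2$. For covariate densities that vanish to high order at the boundary, the sharp exponent for smooth functions drops towards $1/2$. Adding a weight in $x$-space restores the minimax rate, whose exponent tends to $1$ with the smoothness.

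## 1 Introduction

A common recipe for robust nonparametric regression keeps the function class and the penalty, and replaces the squared loss by a loss that grows more slowly. Christmann and Steinwart [2007] proved that KBR has a bounded influence function if the kernel and the derivative of the loss are bounded. Debruyne et al. [2010] obtained such estimators by iteratively reweighting Least Squares KBR (LS-KBR). They emphasized a contrast with linear regression: for a bounded kernel, weights that depend on the residual alone are enough to bound the influence function.

These results keep the regularization parameter $\lambda$ fixed. To recover the regression function one has to let $\lambda$ decrease, and the bounds then deteriorate. So they leave open whether residual weights suffice for an estimator that is both accurate and robust, and which kernel and weights come closest.

In linear regression the answer is classical. M- and S-estimators with a bounded loss have maximum bias of order $\sqrt\epsilon$, whereas weights in $x$-space give order $\epsilon$ [Martin et al., 1989, Yohai and Zamar, 1993, 1997]. That theory exploits the rigidity of a hyperplane. A nonparametric fit can bend towards a leverage point at little cost to the good data, and we will see that it can beat $\sqrt\epsilon$. The lower bound of Chen et al. [2020] for convex losses also concerns linear models.

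For nonparametric regression, Du et al. [2018] and Li and Neykov [2026] study minimax rates under contamination, and Kalogridis [2026] gives convergence rates for M-estimators in a reproducing kernel Hilbert space (RKHS). When only responses are corrupted, Chinot [2019] gives conditions under which regularized risk minimizers are optimal. In that setting Zhao and Wan [2023] show that a local Huber estimator can be suboptimal and correct it, and Moradi et al. [2025] analyze the cubic smoothing spline. We know of no earlier result that determines what regularized risk minimization can achieve under contamination when both the loss and the penalty may be chosen freely.

We obtain the following results.

- Every regularized risk minimizer has maximum bias at least $c\,\epsilon^{(\alpha+2)/(2\alpha+2)}$ (Theorem 1). Here $\alpha$ describes the covariate density near its boundary, and $\alpha=1$ for the uniform density. The constant does not depend on the weights, the function class or the penalty. The result covers kernels, splines and neural networks alike.
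- Logistic weights with the product Laplace kernel attain this bound, up to a constant if $d=1$ and up to a logarithmic factor otherwise (Theorem 2).
- Residual weights lose a power of $\epsilon$ on Sobolev balls of order $m>3d/2$. For uniform covariates this threshold is exact (Corollary 2).
- The loss disappears when a known type of weight in $x$-space is added (Theorem 3).

Section 2 fixes the setting. Section 3 contains the lower bound and its sharpness, and Section 4 treats weights in $x$-space. Section 5 applies the lower bound to particular methods, including least trimmed squares and S-estimators, and to finite samples. Proofs are collected in the Appendix.

## 2 Regularized regression under contamination

### 2.1 Weights and losses

**Definition 1** *A weight function is an even function $w\ge0$ on $\mathbb R\setminus\{0\}$ that is nonincreasing on $(0,\infty)$ and satisfies $0<\int_0^1 rw(r)\,dr<\infty$. Its loss is*
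$$\rho(r)=2\int_0^{|r|}s\,w(s)\,ds .$$

This includes least squares, $L_1$, Huber and logistic weights, the last being $w(r)\propto\tanh(r)/r$. It also includes Hampel, biweight and hard rejection weights, whose losses are not convex.

Throughout, $e$ is a standard normal error. Multiplying the loss and the penalty by the same constant does not change an estimator, so we always normalize by
$$\mathbb E[e^2w(e)]=1. \tag{1}$$

### 2.2 Regularized risk

Let $\mathcal F$ be any nonempty set of measurable, locally bounded functions on $\mathbb R^d$, and let $J:\mathcal F\to[0,\infty)$ be any map. For a distribution $P$ of $(X,Y)$ the regularized risk is
$$R_P(g)=\mathbb E_P\big[\rho(Y-g(X))-\rho(Y)\big]+J(g),\qquad g\in\mathcal F. \tag{2}$$
Subtracting $\rho(Y)$ only serves to avoid moment conditions when $\rho$ is Lipschitz.

**Definition 2** *A map $T$ from distributions to functions is a residual functional if there are $w$, $\mathcal F$ and $J$ such that $T(P)$ minimizes (2) whenever $X$ is bounded under $P$ and $\mathbb E_PY^2<\infty$.*

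KBR is the case where $\mathcal F$ is the RKHS $\mathcal H$ of a kernel $K$ and $J(g)=\lambda\|g\|_{\mathcal H}^2$. We write $\Phi(x)=K(\cdot,x)$. The reweighting scheme of Debruyne et al. [2010] is
$$g^{(j+1)}=\arg\min_{g\in\mathcal H}\ \mathbb E_P\big[w(Y-g^{(j)}(X))\,(Y-g(X))^2\big]+\lambda\|g\|^2_{\mathcal H}. \tag{3}$$
For a bounded kernel and bounded continuous weights, its fixed points are the stationary points of (2). If $\rho$ is convex, the only fixed point is the minimizer.

### 2.3 Maximum bias

Let $P_{\mu,f}$ be the law of $(X,f(X)+e)$, where $X\sim\mu$ is independent of $e$. The contamination neighborhood of Huber [1964] is
$$\mathcal N_\epsilon(\mu,f)=\{(1-\epsilon)P_{\mu,f}+\epsilon Q:\ Q\text{ a distribution on }\mathbb R^d\times\mathbb R\},\qquad 0<\epsilon\le\tfrac12 .$$

Our standard designs are the following. For $\alpha\ge1$, let $\mu_0$ have density proportional to
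$$\prod_{i=1}^d\big(x_i(1-x_i)\big)^{\alpha-1}\quad\text{on } D=[0,1]^d, \tag{4}$$
and let $\mu_t$ be its translate by $(t,0,\dots,0)$, for $0\le t\le1$. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $\|\cdot\|_t$ when $\mu=\mu_t$.

Let $\mathcal G_m$ be the unit ball of the Sobolev space $H^m(\mathbb R^d)$, where $m>d/2$.

**Definition 3** *The maximum bias of a functional $T$ is*
$$B_\epsilon(T)=\sup_{0\le t\le1}\ \sup_{f\in\mathcal G_m}\ \sup_{P\in\mathcal N_\epsilon(\mu_t,f)}\|T(P)-f\|_t .$$

The functional may be tuned to $\epsilon$, $m$, $d$ and $\alpha$. Two exponents will appear:
$$\gamma=\frac{\alpha+2}{2\alpha+2},\qquad \kappa=\frac{2m-d+d\alpha}{2m-d+2d\alpha}. \tag{5}$$
For uniform covariates they are $3/4$ and $2m/(2m+d)$. For every $\alpha$, we have $\kappa>\gamma$ if and only if $m>3d/2$.

## 3 Reweighting by residuals

### 3.1 A lower bound for all weights and penalties

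The lower bound needs only a path of designs $(\mu_t)_{0\le t\le1}$ and two regression functions $f_0,f_1$ with the following properties.

- $(d_1)$ The $\mu_t$ are supported in a common bounded set, and $t\mapsto\mu_t$ is continuous in total variation.
- $(d_2)$ For all $s,t$, the positive part $(\mu_s-2\mu_t)_+$ has total mass at most $A|s-t|^\alpha$.
- $(d_3)$ The functions $f_0,f_1$ are bounded and measurable, $f_0=f_1$ holds $\mu_0$-almost everywhere, and $\Delta:=\int\min\{(f_1-f_0)^2,1\}\,d\mu_1>0$.

**Theorem 1** *Assume $(d_1)$–$(d_3)$. There is a constant $c>0$, depending only on $A$, $\alpha$ and $\Delta$, with the following property. Let $0<\epsilon\le1/2$ and $\delta=c\,\epsilon^\gamma$. For every $w$, $\mathcal F$ and $J$ there are $t\in[0,1]$, $f\in\{f_0,f_1\}$ and $P\in\mathcal N_\epsilon(\mu_t,f)$, with $X$ bounded and $\mathbb E_PY^2<\infty$, such that every $\hat g\in\mathcal F$ with*
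$$R_P(\hat g)\le R_P(g)+\delta^2\quad\text{for all } g\in\mathcal F \text{ with }\int\min\{(g-f)^2,1\}\,d\mu_t\le\epsilon \tag{6}$$
*satisfies $\|\hat g-f\|_t>\delta$.*

Condition (6) holds for every global minimizer, however ties are broken. It also holds for approximate minimizers, and for fits that are optimal only among competitors close to $f$.

**Corollary 1** *For the designs (4), every residual functional satisfies $B_\epsilon(T)\ge c\,\epsilon^\gamma$, with $c>0$ depending only on $m$, $d$ and $\alpha$. If $\mathcal F$ and $J$ are invariant under translations of $x$, the same bound holds with the design fixed at $\mu_0$.*

In particular, for the Gaussian RBF kernel the bound holds at a single known design, whatever bandwidth and $\lambda$ are chosen for that design.

We sketch the proof for $\alpha=1$. Suppose that the fit is always within $\delta$ of the truth. Place half of the contamination on the support of $\mu_1$ and keep it there while the design slides from $\mu_0$ to $\mu_1$. Initially the cost of this contamination cannot depend on whether the truth is $f_0$ or $f_1$. At the end it does, by an amount of order $\epsilon$.

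The other half of the contamination is used to show that this cost changes slowly. It is placed on the strip that the design is about to cover, where it rewards the old fit for its errors. Since the new fit must resist this reward, a shift of length $\epsilon^2/\delta^2$ can change the optimal risk by only $O(\delta^2)$. Adding up the shifts gives $\delta^4/\epsilon^2\gtrsim\epsilon$.

### 3.2 A kernel that attains the bound

Consider the product Laplace kernel
$$K(x,x')=\exp\big(-\|x-x'\|_1\big). \tag{7}$$
If $\bar x$ is the point of $D$ nearest to $x$, then
$$K(x,x')=e^{-\|x-\bar x\|_1}K(\bar x,x')\qquad\text{for all }x'\in D. \tag{8}$$
Thus, as seen from the good data, a point outside the cube acts like a weakened point on its boundary.

**Theorem 2** *Let $T_\lambda$ be KBR with the kernel (7) and logistic weights, and consider the designs (4). The following bounds hold for all sufficiently small $\epsilon$, with $C$ depending only on $m$, $d$ and $\alpha$.*

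*(a) If $m>5d/2$ and $\lambda=\epsilon$, then*
$$B_\epsilon(T_\lambda)\le C\epsilon^{\gamma}\big(\log(1/\epsilon)\big)^{(d-1)/2}.$$

*(b) If $\alpha=1$, $d/2<m<3d/2$ and $\lambda=\epsilon^{4d/(2m+d)}$, then*
$$B_\epsilon(T_\lambda)\le C\epsilon^{2m/(2m+d)}\big(\log(1/\epsilon)\big)^{(d-1)/2}.$$

By part (a), the exponent in Theorem 1 is sharp for every $\alpha\geq1$ and every $d$. This also supports the logistic weights recommended by Debruyne et al. [2010]: minimizing a redescending loss cannot give a better exponent, with any penalty.

## 4 Reweighting in $x$-space

We now show that Theorem 1 reflects a limitation of the method, and that the estimation problem itself is easier. Let $K$ be continuous with $K(x,x)=1$. For a function $\omega:\mathbb R^d\to[0,1]$ put
$$\Sigma_\omega=\mathbb E_P\big[\omega(X)\langle\cdot,\Phi(X)\rangle\Phi(X)\big],\qquad \ell_\omega(x)=\big\langle\Phi(x),(\Sigma_\omega+\lambda)^{-1}\Phi(x)\big\rangle .$$
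Starting from $\omega_0=1$, define
$$\omega_{j+1}(x)=\min\Big\{1,\ \frac{\sqrt\lambda}{\epsilon\sqrt{\ell_{\omega_j}(x)}}\Big\}. \tag{9}$$
This sequence decreases to a limit $\omega$. With $\rho$ the logistic loss, let
$$T^*_\lambda(P)=\arg\min_{g\in\mathcal H}\ \mathbb E_P\big[\omega(X)\{\rho(Y-g(X))-\rho(Y)\}\big]+\lambda\|g\|_{\mathcal H}^2 .$$
This amounts to multiplying the weights in (3) by $\omega(X)$. The position of the design is not needed.

Self-consistent leverage weights go back to Krasker and Welsch [1982]. The iteration (9) is the uncertainty weight iteration of Ye et al. [2023], and our bound on the contamination term follows their idea. The lower bound in (b) below is the usual two-point argument [Chen et al., 2018].

For a design $\mu$, let $\Sigma=\int\langle\cdot,\Phi(x)\rangle\Phi(x)\,d\mu(x)$ and
$$N(\lambda)=\sup_{x\in\operatorname{supp}\mu}\big\langle\Phi(x),(\Sigma+\lambda)^{-1}\Phi(x)\big\rangle . \tag{10}$$

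**Theorem 3** *(a) If $\|f\|_{\mathcal H}\le M$ and $2\epsilon^2N(\lambda)\le\lambda$, then $\|T^*_\lambda(P)-f\|_\mu\le C\sqrt\lambda$ for every $P\in\mathcal N_\epsilon(\mu,f)$, with $C$ depending only on $M$.*

*(b) Consider the designs (4), and let $K$ be the Matérn kernel whose RKHS is $H^m(\mathbb R^d)$. For small $\epsilon$ and $\lambda$ a suitable multiple of $\epsilon^{2\kappa}$, we have $B_\epsilon(T^*_\lambda)\le C\epsilon^\kappa$. Every functional $T$ satisfies $B_\epsilon(T)\ge c\,\epsilon^\kappa$. The constants depend only on $m$, $d$ and $\alpha$.*

Let $B^*_\epsilon$ be the infimum of $B_\epsilon(T)$ over all functionals, and $B^{\rm res}_\epsilon$ the infimum over residual functionals.

**Corollary 2** *As $\epsilon\to0$, we have $B^*_\epsilon\asymp\epsilon^\kappa$. If $m>3d/2$, then for every $\alpha\ge1$*
$$B^{\rm res}_\epsilon/B^*_\epsilon\ge c\,\epsilon^{-(\kappa-\gamma)}\to\infty .$$
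*For uniform covariates and every $m>d/2$,*
$$\lim_{\epsilon\to0}\frac{\log B_\epsilon^{\rm res}}{\log\epsilon}=\min\Big\{\frac{2m}{2m+d},\ \frac34\Big\}.$$

Table 1 shows some values. Taking first $\alpha$ and then $m$ large gives, for any $\eta>0$, a problem with $B^{\rm res}_\epsilon\gtrsim\epsilon^{1/2+\eta}$ and $B_\epsilon^*\lesssim\epsilon^{1-\eta}$. Essentially the whole gap known from linear regression then reappears, and no kernel removes it.

| Covariate density | $m$ | Residual weights | Residual and $x$-weights |
|---|---|---|---|
| uniform | 1 | 2/3 | 2/3 |
| uniform | 2 | 3/4 | 4/5 |
| uniform | $\to\infty$ | 3/4 | $\to1$ |
| $\propto x^2(1-x)^2$ | 3 | 5/8 | 8/11 |
| $\propto x^8(1-x)^8$ | $\to\infty$ | 11/20 | $\to1$ |

Table 1: Best exponent of $\epsilon$ in the maximum bias, for $d=1$. Larger is better.

## 5 Examples

### 5.1 Penalties

Theorem 1 places no structural condition on $\mathcal F$ or $J$. It applies to smoothing splines, total variation and wavelet penalties, shape constraints, and neural networks of any architecture with or without weight decay. For a parametrized class, let $J(g)$ be the infimum of the penalty over all parameters representing $g$. The same device covers a kernel or bandwidth learned by minimizing the regularized risk.

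### 5.2 Trimmed and scale-based criteria

Many robust methods minimize a nonlinear functional of the residual distribution. Let $G_{P,g}$ be the law of $|Y-g(X)|$ under $P$, and let $G_0$ be the law of $|e|$. Suppose that a functional $S$ satisfies
$$S(G)=S(G_0)+a\int\rho\,d(G-G_0)+O\big(\|G-G_0\|_{TV}^2\big)\quad\text{as }\|G-G_0\|_{TV}\to0, \tag{11}$$
for some $a>0$ and some bounded loss $\rho$ as in Definition 1.

**Corollary 3** *Fix $S$ satisfying (11). For all sufficiently small $\epsilon$ and all $\mathcal F$ and $J$, the conclusions of Corollary 1 hold for any functional that minimizes $S(G_{P,g})+J(g)$ over $\mathcal F$. Condition (11) holds for least trimmed squares with a fixed trimming proportion, and for the biweight M-scale and its square.*

### 5.3 Finite samples

Let $\hat g_n\in\mathcal F$ be computed from $n$ observations drawn from the distribution $P$ of Theorem 1. On the event $R_P(\hat g_n)\le\inf R_P+\delta^2$, its error exceeds $\delta$. An oracle inequality for the regularized risk thus yields a lower bound on the estimation error.

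For example, consider KBR with $K(x,x)\le1$ and a convex $b$-Lipschitz loss. The expected gap between true and empirical risk is at most $2b^2/(n\lambda)$ [Shalev-Shwartz and Ben-David, 2014, Corollary 13.6]. Hence $\mathbb E R_P(\hat g_n)-\inf R_P\le2b^2/(n\lambda)$, and Markov's inequality gives
$$\Pr\big(\|\hat g_n-f\|_t>\delta\big)\ge1-\frac{2b^2}{n\lambda\delta^2}.$$

## 6 Conclusion

A bounded kernel makes the influence of a leverage point finite, but residual weights still cannot reach the best maximum bias for smooth regression functions. With uniform covariates their limit is $\epsilon^{3/4}$, for every loss and penalty. A Laplace kernel with logistic weights reaches this exponent, and weights in $x$-space go beyond it.

The lower bound has definite limits. The penalty must be fixed before the covariates are seen, so general cross-validated tuning is not covered. Some restriction of this kind is necessary, since a penalty adapted to the design could discard the points outside its support. For a nonconvex loss, the theorem covers fits satisfying (6), and we do not know whether it extends to all fixed points of (3). Finally, our upper bounds are population statements for normal errors, and a logarithmic gap remains for $d\ge2$.

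## Appendix

### A lemma on the smoothed loss

Put $\varphi(u)=\mathbb E\rho(e+u)-\mathbb E\rho(e)$, which is an even function. Let $k(u)=\min\{|u|,1\}$, and let
$$z(u)=\begin{cases}2\operatorname{sign}(u)&\text{if }|u|\le1,\\ u&\text{if }|u|>1.\end{cases}$$

**Lemma 1** *For every weight function satisfying (1) and all real $u,v$,*
$$\tfrac12k(u)^2\le\varphi(u)\le u^2, \tag{12}$$
$$\varphi(u-v)\ge\tfrac12\varphi(u)-v^2, \tag{13}$$
$$k(u)\big[\varphi(z(u)-v)-\varphi(z(u)-u)\big]\ge\tfrac14\varphi(u)-16v^2. \tag{14}$$

*Proof.* Let $p$ be the standard normal density. For $u>0$,
$$\varphi'(u)=2\int_0^\infty rw(r)\big[p(r-u)-p(r+u)\big]dr=2uW(u),$$
where
$$W(u)=\int_0^\infty w(r)q_u(r)\,dr,\qquad q_u(r)=2rp(r)e^{-u^2/2}\,\frac{\sinh(ru)}{u}.$$
Taking $w\equiv1$ shows that $q_u$ is a probability density. Set $q_0(r)=2r^2p(r)$, so that $W(0)=1$ by (1).

For $u'>u\ge0$ the ratio $q_{u'}/q_u$ increases in $r$, because $x\coth x$ is increasing. So $q_{u'}$ is stochastically larger than $q_u$, and $W$ is nonincreasing. Also $\sinh x\ge x$ gives $q_u\ge e^{-u^2/2}q_0$. Therefore
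$$e^{-u^2/2}\le W(u)\le1,$$
which implies (12).

The function $y\mapsto\varphi(\sqrt y)$ has derivative $W(\sqrt y)$. It is increasing and concave and vanishes at $0$, so it is subadditive. From $u^2\le2(u-v)^2+2v^2$ we get $\varphi(u)\le2\varphi(u-v)+2\varphi(v)$, and (13) follows.

For $|u|>1$, (14) follows from (13), and for $u=0$ it is trivial. By symmetry it remains to treat $0<u\le1$. On $[1,2]$ we have $\varphi'\ge4e^{-2}>1/2$, so $\varphi(2)-\varphi(2-u)\ge u/2$. On $[0,2]$ we have $\varphi'\le4$, and $\varphi$ is even and increasing on $[0,\infty)$, so $\varphi(2-v)\ge\varphi(2)-4|v|$ for all $v$. The left side of (14) is therefore at least
$$u^2/2-4u|v|\ge u^2/4-16v^2\ge\varphi(u)/4-16v^2. \qquad\square$$

### Proof of Theorem 1

We take $c\le1/2$, so that $\delta^2\le c^2\epsilon\le\epsilon/4$. Suppose that the conclusion fails for some $w$, $\mathcal F$ and $J$. This means:

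$(*)$ For every $t$, every $f\in\{f_0,f_1\}$ and every $P\in\mathcal N_\epsilon(\mu_t,f)$ with $X$ bounded and $\mathbb E_PY^2<\infty$, some $\hat g\in\mathcal F$ satisfies both (6) and $\|\hat g-f\|_t\le\delta$.

For $i,j\in\{0,1\}$ define
$$\Lambda^{ij}_t(g)=\Big(1-\frac\epsilon2\Big)\int\varphi(g-f_i)\,d\mu_t+\frac\epsilon2\int\varphi(g-f_j)\,d\mu_1+J(g),$$
$$V_t^{ij}=\inf\big\{\Lambda_t^{ij}(g):\ g\in\mathcal F,\ \|g-f_i\|_t\le\delta\big\}.$$
By $(*)$ the infimum is over a nonempty set, so $0\le V^{ij}_t<\infty$. In Steps 1 and 2 we fix $i,j$, drop the superscripts and write $f=f_i$.

**Step 1: one move along the path.** Fix $t\in[0,1]$ and a target $t^*\in\{0,1\}$. Choose $g\in\mathcal F$ with $\|g-f\|_t\le\delta$ and $\Lambda_t(g)\le V_t+\delta^2$. Put $u=g-f$ and
$$\zeta(s)=8\int k(u)\,d(\mu_s-2\mu_t)_+ .$$
By $(d_1)$ the function $\zeta$ is continuous, and $\zeta(t)=0$. Move from $t$ towards $t^*$, and let $s$ be the first point with $\zeta(s)=\epsilon/2$. If there is none, let $s=t^*$. Write $\zeta=\zeta(s)\le\epsilon/2$ and $\xi=(\mu_s-2\mu_t)_+$, and note that
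$$\xi\le\mu_s\le2\mu_t+\xi. \tag{15}$$
We claim that
$$V_s\le V_t+132\,\delta^2-\int\varphi(u)\,d\xi. \tag{16}$$

Let $\nu$ be the probability measure $8k(u)\,d\xi/\zeta$, and define
$$P=\Big(1-\frac\epsilon2-\zeta\Big)P_{\mu_s,f}+\frac\epsilon2P_{\mu_1,f_j}+\zeta P_{\nu,\,f+z(u)},$$
omitting the last term if $\zeta=0$. The first coefficient is at least $1-\epsilon$, so $P\in\mathcal N_\epsilon(\mu_s,f)$. Moreover $X$ is bounded and $\mathbb E_PY^2<\infty$, because $g$ is locally bounded. For $h\in\mathcal F$, up to an additive constant that does not depend on $h$,
$$R_P(h)=\Lambda_s(h)-\zeta\int\varphi(h-f)\,d\mu_s+8\int k(u)\,\varphi\big(z(u)-(h-f)\big)\,d\xi. \tag{17}$$

Let $\hat g$ be given by $(*)$ for this $P$, and put $v=\hat g-f$, so that $\|v\|_s\le\delta$. The function $g$ is an admissible competitor in (6), since (15) gives
$$\int k(u)^2d\mu_s\le2\delta^2+\zeta/8\le\epsilon .$$
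Hence $R_P(\hat g)\le R_P(g)+\delta^2$. Insert (17), and apply (14), (12) and $\xi\le\mu_s$:
$$\begin{aligned}
V_s\le\Lambda_s(\hat g)&\le\Lambda_s(g)+\delta^2+\zeta\int\varphi(v)\,d\mu_s-2\int\varphi(u)\,d\xi+128\int v^2d\xi\\
&\le\Lambda_s(g)+130\,\delta^2-2\int\varphi(u)\,d\xi .
\end{aligned}$$
Since $\mu_s-\mu_t\le\mu_t+\xi$, we also have
$$\Lambda_s(g)\le\Lambda_t(g)+\delta^2+\int\varphi(u)\,d\xi\le V_t+2\delta^2+\int\varphi(u)\,d\xi .$$
The last two displays prove (16).

**Step 2: the whole path.** Call a move *full* if $\zeta=\epsilon/2$. A move that is not full ends at the target. For a full move, $(d_2)$ gives
$$\epsilon/16=\int k(u)\,d\xi\le\xi(\mathbb R^d)\le A|s-t|^\alpha .$$
So the lengths of full moves are bounded away from zero. Starting at one endpoint of $[0,1]$ and repeating Step 1, we reach the other endpoint after finitely many moves.

For a full move, (12) and the Cauchy–Schwarz inequality give
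$$\int\varphi(u)\,d\xi\ge\frac{(\epsilon/16)^2}{2\,\xi(\mathbb R^d)}\ge\frac{\epsilon^2}{512A|s-t|^\alpha}.$$
Put $A'=512\cdot132\,A$ and $\tau=\big(\epsilon^2/(A'\delta^2)\big)^{1/\alpha}$. By (16), a full move of length at most $\tau$ does not increase $V$. There are at most $1/\tau$ longer moves and at most one move that is not full. Each of these increases $V$ by at most $132\,\delta^2$.

The argument applies in both directions. Since $\gamma(2+2/\alpha)-2/\alpha=1$, we obtain
$$|V_1^{ij}-V_0^{ij}|\le132\,\delta^2\Big(1+\frac1\tau\Big)\le132\big(c^2+(A')^{1/\alpha}c^{2+2/\alpha}\big)\,\epsilon. \tag{18}$$

**Step 3: the endpoints.** Let
$$U_t=\big(V_t^{01}-V_t^{00}\big)+\big(V_t^{10}-V_t^{11}\big).$$
Because $f_0=f_1$ holds $\mu_0$-almost everywhere, $V_0^{ij}$ does not depend on $i$. Hence $U_0=0$.

Now let $j=1-i$ and $\|g-f_i\|_1\le\delta$. By (13) and (12),
$$\Lambda_1^{ij}(g)-\Lambda_1^{ii}(g)=\frac\epsilon2\int\big[\varphi(g-f_j)-\varphi(g-f_i)\big]d\mu_1\ge\frac\epsilon2\Big(\frac\Delta4-2\delta^2\Big).$$
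The infima defining $V_1^{ij}$ and $V_1^{ii}$ run over the same set. So $U_1\ge\epsilon(\Delta/4-2\delta^2)$, which is at least $\epsilon\Delta/8$ if $c^2\le\Delta/16$.

On the other hand, $|U_1-U_0|$ is at most four times the right side of (18). This is less than $\epsilon\Delta/8$ once $c$ is small enough in terms of $A$, $\alpha$ and $\Delta$. The contradiction proves the theorem. $\square$

### Proof of Corollary 1

Condition $(d_1)$ holds because translation is continuous in $L_1$. For $(d_2)$ it suffices, by symmetry and the product form of (4), to consider $d=1$ and a shift $\tau>0$. Let $q$ be the density. If $\tau<x\le1-2\alpha\tau$, then
$$\frac{q(x-\tau)}{q(x)}\le\Big(1+\frac{\tau}{1-x}\Big)^{\alpha-1}\le e^{1/2}<2 .$$
So $(q(\cdot-\tau)-2q)_+$ is supported within $(2\alpha+1)\tau$ of the right end of the shifted support. There the shifted density has mass $O(\tau^\alpha)$.

For $(d_3)$, take $f_0=0$ and a nonzero smooth $f_1\in\mathcal G_m$ supported in $(1,2)\times(0,1)^{d-1}$. Theorem 1 now gives the first claim.

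If $\mathcal F$ and $J$ are translation invariant, translate the resulting $P$ and $f$ back by $t$. This maps minimizers to minimizers and preserves $\mathcal G_m$, which gives the second claim. $\square$

### A lemma on leverage

Write $\|h\|_*^2=\|h\|_\mu^2+\lambda\|h\|_{\mathcal H}^2$. Then $N(\lambda)$ in (10) is the smallest constant such that $h(x)^2\le N(\lambda)\|h\|_*^2$ for all $h\in\mathcal H$ and $x\in\operatorname{supp}\mu$. From now on, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2** *Let $\mu=\mu_0$ be given by (4), and let $0<\lambda\le1/2$.*

*(i) If $\mathcal H=H^m(\mathbb R^d)$ with an equivalent norm, then $N(\lambda)\le C\lambda^{-\theta}$, where $\theta=d\alpha/(2m-d+d\alpha)$.*

*(ii) For the kernel (7), $N(\lambda)\le C\lambda^{-\alpha/(\alpha+1)}(\log(1/\lambda))^{d-1}$.*

*Proof.* (i) Let $|h|_m$ be the Sobolev seminorm of order $m$ on $D$. It vanishes only on a finite dimensional space of polynomials. The Sobolev embedding and the usual equivalence of Sobolev norms give
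$$\sup_D h^2\le C\Big(\int_{[1/4,3/4]^d}h^2\,dx+|h|_m^2\Big).$$
Rescale this to a cube of side $r\le1$ that lies in $D$ and contains $x$. On the middle part of that cube the density is at least $c\,r^{d(\alpha-1)}$. Hence
$$h(x)^2\le C\big(r^{-d\alpha}\|h\|_\mu^2+r^{2m-d}\|h\|_{\mathcal H}^2\big).$$
Choose $r^{2m-d+d\alpha}=\lambda$.

(ii) For $d=1$ the RKHS is $H^1(\mathbb R)$, so (i) applies with $\theta=\alpha/(\alpha+1)$. For general $d$, the space $\mathcal H$, the operator $\Sigma$ and the vector $\Phi(x)$ are tensor products of their one-dimensional versions $\mathcal H_1$, $\Sigma_1$ and $\Phi_1(x_i)$.

For $x\in D$, let $\sigma_i$ be the spectral measure of $\Sigma_1$ at $\Phi_1(x_i)$. It is a probability measure on $[0,1]$, and the one-dimensional bound gives
$$\sigma_i([0,y])\le2y\int\frac{d\sigma_i(r)}{r+y}\le Cy^{1-\theta}.$$
Splitting each coordinate into dyadic intervals, we get
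$$\big\langle\Phi(x),(\Sigma+\lambda)^{-1}\Phi(x)\big\rangle=\int\frac{d\sigma_1(r_1)\cdots d\sigma_d(r_d)}{r_1\cdots r_d+\lambda}\le C\sum_{l\ge0}\frac{(l+1)^{d-1}2^{-l(1-\theta)}}{2^{-l}+\lambda}.$$
Since $0<\theta<1$, the sum is at most $C\lambda^{-\theta}(\log(1/\lambda))^{d-1}$. $\square$

### Proof of Theorem 2

By translation invariance we may take $\mu=\mu_0$. The logistic loss is convex and $b$-Lipschitz for an absolute constant $b$, so $R_P$ has a unique minimizer for every $P$. Let $L$ be the integral operator of $K$ on $L_2(\mu)$, and put
$$a=(L+\lambda)^{-1}f,\qquad\beta=\|\lambda a\|_\mu,\qquad N=N(\lambda),\qquad\eta=\beta+\epsilon\sqrt N .$$
We first show that there is an absolute constant $C_0$ such that, for all $P\in\mathcal N_\epsilon(\mu,f)$,
$$C_0\eta\sqrt N\le1\quad\Longrightarrow\quad\|T_\lambda(P)-f\|_\mu\le(C_0+1)\eta. \tag{19}$$

Let $\mathcal H_D$ be the closed span of $\{\Phi(x):x\in D\}$. Functions orthogonal to $\mathcal H_D$ vanish on $D$. By (8), every $h\in\mathcal H_D$ satisfies $|h(x)|\le|h(\bar x)|$, so
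$$\sup_{\mathbb R^d}|h|\le\sqrt N\,\|h\|_*\qquad(h\in\mathcal H_D). \tag{20}$$

Let $f_\lambda=\int a\Phi\,d\mu\in\mathcal H_D$. Then $f-f_\lambda=\lambda a$ holds $\mu$-almost everywhere, and $\langle f_\lambda,h\rangle=\int ah\,d\mu$. Write $T_\lambda(P)=f_\lambda+\hat h+g_\perp$, with $\hat h\in\mathcal H_D$ and $g_\perp\perp\mathcal H_D$. The function
$$\Gamma(h)=R_P(f_\lambda+h+g_\perp)-R_P(f_\lambda+g_\perp),\qquad h\in\mathcal H_D,$$
is convex, with $\Gamma(0)=0$ and $\Gamma(\hat h)\le0$. If $\sqrt N\|h\|_*\le1$, then (20), (13) and (12) give
$$\begin{aligned}
\Gamma(h)&\ge(1-\epsilon)\int\big[\varphi(h-\lambda a)-\varphi(\lambda a)\big]d\mu+2\lambda\int ah\,d\mu+\lambda\|h\|_{\mathcal H}^2-\epsilon b\sup|h|\\
&\ge\tfrac18\|h\|_*^2-2\beta^2-\big(2\beta+\epsilon b\sqrt N\big)\|h\|_* .
\end{aligned}$$
For large $C_0$ this is positive on the sphere $\|h\|_*=C_0\eta$. Convexity then forces $\|\hat h\|_*<C_0\eta$, which proves (19).

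**(a)** For $F\in C^2[0,1]$ and $x\in[0,1]$, integration by parts gives
$$2F(x)=\int_0^1e^{-|x-y|}(F-F'')(y)\,dy+e^{-x}(F-F')(0)+e^{-(1-x)}(F+F')(1).$$
If $m>5d/2$, then $\mathcal G_m$ is bounded in $C^{2d}$. Applying the identity in each coordinate shows that $f=\int_D\Phi(y)\,d\sigma(y)$ on $D$, for a signed measure $\sigma$ of total variation at most $C$. For $y\in D$,
$$\|(L+\lambda)^{-1}\Phi(y)\|_\mu=\|(\Sigma+\lambda)^{-1}\Phi(y)\|_\mu\le\|(\Sigma+\lambda)^{-1}\Phi(y)\|_*\le\sqrt N .$$
Thus $\beta\le C\lambda\sqrt N$. With $\lambda=\epsilon$, Lemma 2(ii) gives
$$\eta\le C\epsilon\sqrt{N(\epsilon)}\le C\epsilon^\gamma\big(\log(1/\epsilon)\big)^{(d-1)/2},\qquad\eta\sqrt N\le C\epsilon N(\epsilon)\to0 .$$
Now apply (19).

**(b)** Let $s=m/d\in(1/2,3/2)$. In one dimension the integral operator is $L_1=2(1-d^2/dx^2)^{-1}$, with the boundary conditions $F'(0)=F(0)$ and $F'(1)=-F(1)$. For such Robin conditions and $0<s<3/2$, the domain of $L_1^{-s/2}$ is $H^s(0,1)$, with equivalent norms [Fujiwara, 1967, Grisvard, 1967]. So $F\mapsto L_1^{-s/2}(F|_{[0,1]})$ is bounded from $H^s(\mathbb R)$ to $L_2(0,1)$.

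The $d$-fold tensor power of this map is bounded on the tensor power of $H^s(\mathbb R)$. That space contains $H^m(\mathbb R^d)$ continuously, because $\prod_i(1+y_i^2)^s\le(1+|y|^2)^{m}$. Hence $\|L^{-s/2}f\|_\mu\le C$, and the spectral theorem gives $\beta\le C\lambda^{s/2}$.

Our choice of $\lambda$ satisfies $\lambda^{s/2}=\epsilon\lambda^{-1/4}=\epsilon^{2m/(2m+d)}$. By Lemma 2(ii),
$$\eta\le C\lambda^{s/2}\big(\log(1/\epsilon)\big)^{(d-1)/2},\qquad \eta\sqrt N\le C\lambda^{s/2-1/4}\big(\log(1/\epsilon)\big)^{d-1}\to0 .$$
Again (19) completes the proof. $\square$

### Proof of Theorem 3

**(a)** The right side of (9) is monotone in $\omega_j$, and $\omega_1\le\omega_0$. So $\omega_j$ decreases to a limit $\omega$. By dominated convergence $\Sigma_{\omega_j}\to\Sigma_\omega$ in norm, and hence
$$\epsilon\,\omega\sqrt{\ell_\omega}\le\sqrt\lambda. \tag{21}$$
If $\omega_j=1$ on $\operatorname{supp}\mu$, then $\Sigma_{\omega_j}+\lambda\ge(\Sigma+\lambda)/2$. In that case $\ell_{\omega_j}\le2N(\lambda)\le\lambda/\epsilon^2$ on $\operatorname{supp}\mu$, so $\omega_{j+1}=1$ there. By induction, $\omega=1$ on $\operatorname{supp}\mu$.

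Write $P=(1-\epsilon)P_{\mu,f}+\epsilon Q$. Let $h=T^*_\lambda(P)-f$ and $Z=\epsilon\,\mathbb E_Q[\omega(X)|h(X)|]$. We have $h(x)^2\le\ell_\omega(x)\langle h,(\Sigma_\omega+\lambda)h\rangle$ and $\sup|h|\le\|h\|_{\mathcal H}$. Together with (21), this gives
$$Z^2\le\lambda\langle h,(\Sigma_\omega+\lambda)h\rangle\le\lambda\|h\|_*^2+\lambda\|h\|_{\mathcal H}Z\le\lambda\|h\|_*^2+\sqrt\lambda\,\|h\|_*Z .$$
Therefore $Z\le2\sqrt\lambda\,\|h\|_*$. Comparing the objective at $f+h$ and at $f$ yields, with $C_1=2b+2M$,
$$\tfrac12\int\varphi(h)\,d\mu+\lambda\|h\|_{\mathcal H}^2\le bZ+2\lambda M\|h\|_{\mathcal H}\le C_1\sqrt\lambda\,\|h\|_* . \tag{22}$$

Put $x=\|h\|_\mu/\sqrt\lambda$ and $y=\max\{1,\|h\|_{\mathcal H}\}$. Since $\varphi$ is convex, (12) gives $\varphi(u)\ge u^2/(2y)$ for $|u|\le y$. So (22) implies
$$\frac{x^2}{4y}+y^2\le C_1x+(C_1+1)y .$$
Using $C_1x\le x^2/(8y)+2C_1^2y$, we get $x^2/(8y)+y^2\le(2C_1^2+C_1+1)y$. This bounds first $y$ and then $x$ in terms of $M$.

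**(b)** Since $\kappa=1/(1+\theta)$, Lemma 2(i) shows that $2\epsilon^2N(\lambda)\le\lambda$ holds when $\lambda$ is a large enough multiple of $\epsilon^{2\kappa}$. The quantity $N(\lambda)$ is the same for all $\mu_t$, so (a) gives the upper bound.

For the lower bound, fix a nonzero smooth function $F$ supported in $D$, and let $f(x)=c\,r^{m-d/2}F(x/r)$ with $r\le1/2$. For small $c$ this function lies in $\mathcal G_m$, and
$$\int|f|\,d\mu_0\le r^{m-d/2+d\alpha},\qquad\|f\|_0\ge c'\,r^{m-d/2+d\alpha/2}.$$
Choose $r^{m-d/2+d\alpha}=\epsilon$. The measure $\max\{P_{\mu_0,f},P_{\mu_0,0}\}$ then has mass at most $1+\epsilon$. After multiplication by $1-\epsilon$ it can be completed to a distribution, which lies in both $\mathcal N_\epsilon(\mu_0,f)$ and $\mathcal N_\epsilon(\mu_0,0)$. At this distribution every functional has error at least $\|f\|_0/2\ge c'\epsilon^\kappa/2$ for one of the two regression functions. $\square$

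### Proof of Corollary 2

The first two claims follow from Theorem 3(b) and Corollary 1. For $\alpha=1$ these results also give $B_\epsilon^{\rm res}\ge c\,\epsilon^{\min\{\kappa,3/4\}}$. If $m<3d/2$, Theorem 2(b) gives the matching exponent. If $m\ge3d/2$, apply Theorem 2(b) to $\mathcal G_{m'}\supset\mathcal G_m$ and let $m'\uparrow3d/2$. $\square$

### Proof of Corollary 3

Apply Theorem 1 with the loss $\rho$ from (11) and the penalty $J/a$. The law of $|e+u|$ has density $p(r-u)+p(r+u)$ on $(0,\infty)$, so its total variation distance from $G_0$ is at most $Ck(u)^2$. Every $g$ with $\int k(g-f)^2d\mu_t\le\epsilon$ therefore has $\|G_{P,g}-G_0\|_{TV}\le C\epsilon$.

On this set of functions, (11) shows that $S(G_{P,g})+J(g)$ equals $aR_P(g)$ plus a constant, up to a uniform error $O(\epsilon^2)$. Since $\gamma<1$, this error is $o(\delta^2)$. A minimizer within distance $\delta$ of $f$ would lie in this set and satisfy (6), which Theorem 1 excludes. The rest is as in Corollary 1.

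It remains to verify (11) in the two examples. Write $\eta=\|G-G_0\|_{TV}$. The trimmed sum of squares with trimming proportion $\pi\in(0,1)$ is
$$S(G)=\max_{y\ge0}\Big\{\int\min(r^2,y)\,dG(r)-\pi y\Big\}.$$
The expression in braces is concave in $y$. For $G_0$ it has a negative second derivative at its maximizer $y_0>0$. Replacing $G_0$ by $G$ adds a function of $y$ with Lipschitz constant $O(\eta)$. So the maximizer moves by $O(\eta)$, and (11) holds with $\rho(r)\propto\min(r^2,y_0)$.

The M-scale $s$ solves $\int\rho(r/s)\,dG=\mathbb E\rho(e)$. For the biweight loss, $\rho(r)$ and $r\rho'(r)$ are bounded. So $\int\rho(r/s)\,d(G-G_0)$ and its derivative in $s$ are $O(\eta)$ on $[1/2,2]$. The smooth function $s\mapsto\mathbb E\rho(e/s)$ has derivative $-2$ at $s=1$, by (1). It follows that $s=1+\frac12\int\rho\,d(G-G_0)+O(\eta^2)$, which gives (11) for $s$ and for $s^2$. $\square$
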